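# A Short Correctness Proof for the Inference of Prefix Mark-Up Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Crescenzi and Mecca introduced the prefix mark-up languages as a model of script-generated Web pages, together with an unsupervised algorithm, *match*, for learning them. Their main theorem says that *match* recovers the generating expression from the prefix mark-up encoding of any rich set of instances.

We give a short, self-contained proof of this theorem. It shows only that the wrapper remains the encoding of a template and that this template grows. Least upper bounds, minimality of the generalization steps and containment of regular languages are not needed. The hypotheses are the original ones. So is the algorithm, up to four corrections of its printed pseudo-code, which we list, and an explicit choice for one subroutine that was left unspecified.

For the same algorithm, two brief additions show that rich sets give characteristic samples, and that the running time is bounded by one polynomial for all types.

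## 1 Introduction

Many Web sites build their pages by inserting database values into a fixed arrangement of tags. A *wrapper* undoes this process: it is a grammar that parses the pages and returns the values. The question considered here is whether the right wrapper can be found from unlabeled pages alone.

### 1.1 Background

Regular languages cannot in general be identified from positive examples [6]. Restricted classes can, provided that the examples include a suitable characteristic sample [1, 2]. Crescenzi and Mecca [4] proposed a class and a condition on samples that fit Web data. The class is that of *prefix mark-up languages*. The condition, *richness*, asks that whatever may vary in the data does vary somewhere in the sample. Their Theorem 2 states that the algorithm *match* of the RoadRunner system [5] then finds the right wrapper.

### 1.2 The Original Proof

The proof in [4, Appendix A] determines every intermediate wrapper exactly. It characterizes richness by least upper bounds in a semilattice of templates. It shows, through a long case analysis, that this semilattice embeds in the regular languages ordered by containment. It then verifies that each operator makes the least generalization that removes a mismatch.

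The theorem needs less than this. The target is the *largest* template of its type, so an algorithm that stays among these templates cannot overshoot it. And no smaller template covers a rich set.

## 2 Overview and Contributions

As a running example, take lists of people, each with a name and an optional address. Writing # for `#PCDATA`, the target is

```
<ul> ( <li> <b>#</b> <p> (<tt>#</tt>)? </p> </li> )+ </ul>
```

and these two pages form a rich sample:

```
<ul> <li><b>Ann</b><p></p></li> </ul>

<ul> <li><b>Bob</b><p><tt>b@x</tt></p></li>
     <li><b>Eve</b><p><tt>e@x</tt></p></li> </ul>
```

The algorithm takes the first page as its wrapper and parses the second with it. It meets a different name, an address where there was none, and a second list item. We treat these as one event: a node of the wrapper has a fixed *value*, and the corresponding node of the page has another. Each time, the algorithm *opens* that node, so that it accepts any value. The two addresses meet in a recursive call, when the list items are merged.

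The contributions are the following:

- we prove the correctness theorem from this single description of a step, with one lemma on balanced tags covering all the searches made by the operators;
- we prove two facts that [4] uses without proof, namely that parsing stops at a meaningful mismatch and that small characteristic samples can be generated;
- we bound the running time by counting nodes. The induction in [4] lets each level of recursion multiply the cost by a polynomial, whereas the degree of our bound does not depend on the nesting depth.

Sections 3 and 4 give the definitions and Section 5 the algorithm. Section 6 states the results, and Section 7 discusses related works. The proofs are in Appendix A. They use no result of [4].

## 3 Preliminary Definitions

**Types.** A *type* is a finite ordered tree with four kinds of nodes.

- A *basic* node has no children.
- A *tuple* has basic, list or optional children, at least one of which is not optional.
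- A *list* has one child, a tuple.
- An *optional* has one child, which is basic or a list.

In any tree, we identify a node with the subtree rooted at it when convenient.

**Wrappers and Samples.** A *token* is an opening tag $a$, a closing tag $\bar a$, or a data constant. Two distinct constants are called 0 and 1. A *sample* is a string of tokens. A *wrapper* is a sequence of *items*. An item is a token, the symbol # (any constant), or $(r)^+$ or $(r)?$ for a wrapper $r$. The language of a wrapper $w$ is $L(w)$.

**Regions and Blocks.** A *region* is a run of consecutive items of one sequence. It is *balanced* if its tags are all matched and properly nested. A *block* is a balanced region that contains data, that is, a constant or # at some depth.

## 4 Problem Formalization

This section restates the framework of [4] in a uniform notation.

### 4.1 Templates

**Definition 1 (Templates).** A *template* of type $\alpha$ is a tree whose root has label $\alpha$ and is either *closed* or *open*, as follows. For lists and optionals, the children are templates whose type is the child of $\alpha$.

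| $\alpha$ | closed | open |
|---|---|---|
| basic | holds a constant | holds # |
| tuple | one template for each child of $\alpha$ | never |
| list | one or more children | one child, the *body* |
| optional | no child (null) or one child | one child, the *body* |

The *value* of a closed node is its constant if it is basic, and its number of children otherwise. An *instance* is a template without open nodes. A type $\sigma$ is identified with the template in which all nodes other than tuples are open.

**Definition 2 (Alignment and Subsumption).** Let $T$ and $Z$ be templates of the same type. The *alignment* of $T$ with $Z$ is the following partial map on nodes. The root goes to the root. Suppose that $v$ goes to $u$.

- If $u$ is open, all children of $v$ go to the body of $u$.
- If $u$ is closed, the $i$-th child of $v$ goes to the $i$-th child of $u$, if there is one.

Such a pair $(v,u)$ is a *conflict* if $u$ is closed and $v$ is open or has a different value. If there is no conflict, we write $T\preceq Z$ and say that $T$ is *below* $Z$, and $Z$ *above* $T$. The alignment is then total.

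This is the subsumption relation of [4]. Aligned nodes have the same label. The only template above $\sigma$ is $\sigma$ itself, since an open node must go to an open node.

### 4.2 Richness

**Definition 3 (Rich Sets).** A nonempty set of instances below a template $S$ is *rich for* $S$ if every open node of $S$ is the image of two instance nodes with different values.

For $S=\sigma$, every node goes to its label, and this is the richness of [4]: two constants for each basic node, two cardinalities for each list, and a null and a non-null occurrence of each optional.

### 4.3 Prefix Mark-Up Encodings

**Definition 4 (Prefix Mark-Up Encodings).** A *prefix mark-up encoding* of $\sigma$ gives each node $\alpha$ two nonempty strings of tags, $start(\alpha)$ and $end(\alpha)$, whose concatenation is balanced. It satisfies two conditions:

- **(W)** *Wrapping.* If $\alpha$ is not basic, some tag opened in $start(\alpha)$ is closed in $end(\alpha)$.
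- **(C)** *Point of choice.* If $\alpha$ is a list or an optional with child $\beta$, the delimiters of $\alpha$ have no symbol in common with those of $\beta$.

A template $T$ of type $\alpha$ is encoded as $enc(T)=start(\alpha)\,x\,end(\alpha)$. If the root is basic, $x$ is its constant or #. If it is any other closed node, $x$ is the concatenation of the encodings of its children. If it is an open list or optional with body $B$, then $x$ is $(enc(B))^+$ or $(enc(B))?$, respectively.

The languages $L(enc(T))$ are the *prefix mark-up languages*.

## 5 The Algorithm

We describe the left-to-right version. The backward version reads from right to left, with the roles of opening and closing tags exchanged. The algorithm sees only wrappers and samples. It knows neither the type nor the encoding.

### 5.1 Parsing and Mismatches

The parser reads a wrapper and a sample together, and # accepts any constant. At $(r)?$, and after each pass through $(r)^+$, it enters $r$ exactly when the next sample token is the first token of $r$. It succeeds when either argument is used up.

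Otherwise it stops at the first *mismatch*, between a wrapper item $p$ and a sample token $t$. The two *sides* of the mismatch are the wrapper region from $p$ on and the sample from $t$ on.

### 5.2 Operator *addPCDATA*

If $p$ and $t$ are both constants, this operator replaces $p$ by #. The other two operators apply only to the remaining mismatches. Each can be tried on either side, and is undefined if something it looks for does not exist.

### 5.3 Operator *addHook*

The *candidate* $r$ is the shortest block that begins the chosen side and is followed by the first token of the other side. It is rejected if its last token equals the sample token before $t$. On the wrapper side, $r$ is replaced by $(r)?$. On the sample side, $(r)?$ is inserted in the wrapper before $p$.

### 5.4 Operator *addPlus*

1. Among the sample tokens read since the last constant, find the last closing tag $\bar a$ that has no partner among them. Let $Y$ be the tokens read after it. If $Y$ is balanced, $\bar aY$ is the *last delimiter*. In all other cases, including when no constant has been read, there is none.
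2. The *candidate* is the shortest block that begins the chosen side and ends with the last delimiter.
3. Call *match* backwards on the wrapper region before $p$ and the candidate. This call must succeed. Its result is the *square*.
4. While the calls succeed, match the square backwards against what remains of that region. Then, while the calls succeed, match it forwards against what remains of the chosen side after the candidate. Each success updates the square.
5. Replace all the wrapper items used in steps 3 and 4 by $(square)^+$.

### 5.5 Algorithm *match*

The routine *charSample*$(w')$ first lists the *base* string, obtained from $w'$ by replacing each # by 0, and each $(r)^+$ and $(r)?$ by $r$. Then, for each occurrence of one of these three constructs, it lists the *variant* in which that occurrence alone becomes 1, $rr$ or the empty string, respectively.

The call $match(w,w')$ takes these strings in turn. While parsing the current string with $w$ gives a mismatch, it applies the first defined operator in this order: *addPCDATA*; *addPlus* on the wrapper, then on the sample; *addHook* on the wrapper, then on the sample. We call one parse followed by one operator a *round*.

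The call fails if no operator is defined. Otherwise it returns the generalized part of $w$ that the parser has consumed, and reports how much of each argument was used. On more than two inputs, *match* is applied successively, from left to right.

### 5.6 Relation to the Printed Pseudo-Code

The above is the algorithm of [4, Figures 11–14], with four corrections beyond plain misprints. Each restores behavior that the text or the proof in [4] relies on.

1. Figure 11 negates the test `checkSquare`, and so rejects the optional in that paper's own example. We follow its Section 7.3.
2. After a failure inside $(r)?$ or $(r)^+$, Figure 14 rolls back and loses the inner mismatch. With only the first correction, the pages `<a><b>0</b></a>`, `<a></a>`, `<a><b>1</b></a>` would give `<a>(<b>0</b>)?(<b>1</b>)?</a>`. Our parser reports the inner mismatch, as Proposition 3 of [4] requires.
3. Figure 14 succeeds only when the wrapper is used up, which cannot happen in step 3 of *addPlus*. We follow its Section 6.1.3.
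4. On the sample side, Figure 12 includes $p$ in the replaced region, which would delete a delimiter. We exclude it.

No code for *charSample* is given in [4]. The routine above is our choice.

## 6 Correctness and Complexity

In the following statements, *match* is the algorithm of Section 5. They correspond to Theorem 2, Corollary 2 and Theorem 3 of [4].

**Theorem 1 (Correctness).** *Let $enc$ be a prefix mark-up encoding of a type $\sigma$, and let $\{I_1,\dots,I_n\}$ be rich for $\sigma$. Then*

$$match(enc(I_1),\dots,enc(I_n))=enc(\sigma).$$

**Corollary 1 (Characteristic Samples).** *Under the same hypotheses, every prefix mark-up language that contains $enc(I_1),\dots,enc(I_n)$ contains $L(enc(\sigma))$.*

**Theorem 2 (Complexity).** *Let $T$ and $S$ be templates of the same type, and $enc$ a prefix mark-up encoding. Then $match(enc(T),enc(S))$ runs in time polynomial in the length of its input, and so does the computation in Theorem 1. The polynomials do not depend on the type or the encoding.*

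The proofs are in Appendix A. That of Theorem 1 is complete at the end of Section A.2.

## 7 Related Works

The closest work is that of Crescenzi and Mecca [4], which builds on the RoadRunner system [5] and on the schema finding problem of Grumbach and Mecca [7]. The model, the algorithm and the statements proved here are theirs. We also take three proof ideas from them: locating a mismatch at a template node (their *proper mismatches*), discarding candidates because of an unbalanced delimiter, and treating recursive calls by induction.

What differs is that alignment handles all kinds of node at once, and that growth replaces minimality. One lemma on rich sets (Lemma 2) then serves both for the input and for *charSample*, and the passage through language containment disappears. Our comparisons are with the technical report; we have not consulted the text of its journal version. We know of no other proof of the theorem.

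Several smaller ingredients are standard. Samples made of a base string and single variations go back to Angluin [2], and one is displayed in [4, Figure 7]. Parsing with one token of lookahead is the determinism studied by Brüggemann-Klein and Wood [3]. The proof of Theorem 2 is a potential argument of the usual kind.

Generalizing two trees where they disagree is the idea of anti-unification [9, 10]. Petricek, Guerra and Syme [8] infer types of JSON, XML and CSV documents in a similar way, from common shapes of samples.

## References

[1] Angluin, D. Inductive inference of formal languages from positive data. *Information and Control 45* (1980), 117–135.

[2] Angluin, D. Inference of reversible languages. *Journal of the ACM 29*, 3 (1982), 741–765.

[3] Brüggemann-Klein, A., and Wood, D. One-unambiguous regular languages. *Information and Computation 142*, 2 (1998), 182–206.

[4] Crescenzi, V., and Mecca, G. On automatic information extraction from large Web sites. Tech. Rep. RT-DIA-76-2003, Università Roma Tre, 2003. Journal version: *Journal of the ACM 51*, 5 (2004), 731–779. Numbering refers to the report.

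[5] Crescenzi, V., Mecca, G., and Merialdo, P. RoadRunner: Towards automatic data extraction from large Web sites. In *VLDB* (2001).

[6] Gold, E. M. Language identification in the limit. *Information and Control 10*, 5 (1967), 447–474.

[7] Grumbach, S., and Mecca, G. In search of the lost schema. In *ICDT* (1999), pp. 314–331.

[8] Petricek, T., Guerra, G., and Syme, D. Types from data: Making structured data first-class citizens in F#. In *PLDI* (2016). arXiv:1605.02941.

[9] Plotkin, G. D. A note on inductive generalization. *Machine Intelligence 5* (1970), 153–163.

[10] Reynolds, J. C. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence 5* (1970), 135–151.

## A Proof of the Correctness Theorems

### A.1 Preliminary Lemmas

The first two lemmas concern only trees, and the third only tags.

**Lemma 1 (Composition).** *Let $W\preceq Z$. If the alignment of $T$ with $W$ sends $v$ to $u$, then $v$ and $u$ have the same image in $Z$. Consequently $\preceq$ is transitive.*

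Proof: This is clear for the roots. Otherwise, by induction on depth, the parents of $v$ and $u$ have the same image $z$. If $z$ is open, both nodes go to its body. If $z$ is closed, so is the parent of $u$. Then $v$ and $u$ have the same rank among their siblings, and go to the same child of $z$.

Suppose also that $T\preceq W$. If the common image is closed, then $u$, and hence $v$, is closed with the same value. So $T\preceq Z$. □

**Lemma 2 (Rich Sets).** *If $\mathcal I$ is rich for $S$ and all its members are below $Z$, then $S\preceq Z$.*

Proof: We use induction on $S$. If the root of $Z$ is closed, all the roots in $\mathcal I$ have its value. By richness the root of $S$ is then closed, and it has that value too. So the roots of $S$ and $Z$ are not in conflict.

Let $S'$ be a child of the root of $S$, and $Z'$ its image. The instance subtrees aligned with $S'$ are all below $Z'$. There is at least one, because an open root of $S$ receives two different numbers of children, one of them positive. They therefore form a rich set for $S'$, and $S'\preceq Z'$ by induction. □

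By construction, *charSample*$(enc(S))$ lists the encodings of a set $\chi(S)$ of instances below $S$. This set is rich for $S$, since each open node gets one value from the base and another from its variant.

**Lemma 3 (Searches).** *Let $\alpha$ be a list or an optional with child $\beta$, and let $T$ be a template of type $\beta$.*

*(a) A region that begins with $end(\alpha)$ has no block as a prefix.*

*(b) $enc(T)$ is a block, and any shorter block that is a prefix of it is followed by a tag of $end(\beta)$.*

*(c) If the sample read so far ends with $start(\alpha)$, there is no last delimiter.*

*(d) If $\alpha$ is a list and the sample read so far ends with an encoded instance of type $\beta$, there is a last delimiter. The only prefix of $enc(T)$ that is a block and ends with it is $enc(T)$ itself.*

Proof: (a) A prefix containing data contains all of $end(\alpha)$. By (W) it has an unmatched closing tag.

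(b) Since $\beta$ is not optional, descending through non-optional children leads to a basic node. So $enc(T)$ contains data, and is a block. A block that is a prefix of it contains data, and hence all of $start(\beta)$. If $\beta$ is basic, only tags of $end(\beta)$ can remain. Otherwise the same follows from balance and (W).

(c) Every closing tag of $start(\alpha)$ has its partner there. So the string $Y$ of Section 5.4, if it exists, ends with the whole of $start(\alpha)$. By (W) it is not balanced.

(d) Here $\beta$ is a tuple. Let $a$ be the outermost tag opened in $start(\beta)$ and closed in $end(\beta)$. Every encoding of type $\beta$ has the form $X\,a\,B\,\bar a\,Y$, where $X$ and $Y$ are fixed balanced strings of tags and $B$ is a block. So the last delimiter is $\bar aY$, and $enc(T)$ ends with it.

Any block that is a prefix of $enc(T)$ contains $aB\bar a$. If a shorter one ended with $\bar aY$, its final copy of $Y$ would contain the $\bar a$ that follows $B$. Being balanced, this copy would contain all of $aB\bar a$. But $Y$ has no data. □

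### A.2 Correctness

**Lemma 4 (Matching).** *Let $T$ and $S$ be templates of the same type. In either direction, $match(enc(T),enc(S))$ returns $enc(R)$ for a template $R$ above $T$ and $S$. The same holds if one argument continues with further items in the direction of reading, and exactly $enc(T)$ and $enc(S)$ are then consumed.*

Proof: We use induction on the height of the type, for all types and encodings at once. Reversing all sequences and exchanging opening and closing tags preserves (W), (C) and $\preceq$. So it suffices to consider a forward call.

Suppose that the current wrapper is $enc(W)$, where initially $W=T$, and that the current sample is $enc(I)$, with $I\in\chi(S)$. Further items after either of them will play no part.

*Where parsing stops.* The parser follows the alignment of $I$ with $W$. Indeed, aligned nodes $v$ and $u$ have the same delimiters. Inside a list or optional $\alpha$ with child $\beta$, the next token tells whether a child follows, because $start(\beta)$ and $end(\alpha)$ begin differently by (C). So if $u$ is open, the parser enters its body once for each child of $v$. If $u$ is closed, it pairs the children in order until one side has none left.

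Hence, if $I\preceq W$, the parser finishes both encodings together. Otherwise it stops at a conflict $(v,u)$. If $u$ is basic, the mismatch is between two constants. If $u$ is a list or optional $\alpha$, the mismatch comes after the $k$ children that both nodes have. One side, the *short* one, then begins with $end(\alpha)$. The *long* side begins with an encoded child.

*What a round does.* Call *pieces* the children of $u$ and the unaligned children of $v$. We claim:

> (∗) The round replaces $u$ by an open node. If $u$ is not basic, the body $Q$ of the new node is obtained by merging the pieces one at a time with *match*, and is above all of them.

If $u$ is basic, *addPCDATA* does this. Otherwise, by Lemma 3(a), no operator is defined on the short side, and we consider the long side.

If $u$ is an optional, then $k=0$ and there is a single piece $Q$. By Lemma 3(c), *addPlus* is undefined. By Lemma 3(b) and (C), the candidate of *addHook* is $enc(Q)$. It is not rejected, since $end(\beta)$ and $start(\alpha)$ end differently by (C). This gives (∗).

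If $u$ is a list, then $k\ge1$. By Lemma 3(d), the candidate of *addPlus* is the encoding of child $k+1$ of the long side. By induction, the recursive calls merge it with children $k,k-1,\dots,1$ of $u$, and then with the remaining children of the long side. Each call consumes one piece and returns a template above its two arguments.

It remains to see that the two loops then stop. The next forward call matches the square against a region that begins with $end(\alpha)$, and by (C) it meets a mismatch at the first token. As nothing has been read, *addPlus* is undefined. Lemma 3(a) excludes *addHook* on the sample side, and Lemma 3(b) with (C) excludes it on the wrapper side. So this call fails. By symmetry, the backward loop stops at $start(\alpha)$. This proves (∗).

*Conclusion.* By (∗), each round replaces $W$ by a template above it, in which $v$ is aligned with an open node. By Lemma 1, a node aligned with an open node remains so as $W$ grows. So there is at most one round for each node of $I$, after which $I\preceq W$. The final template $R$ is therefore above $T$ and above all of $\chi(S)$. By Lemma 2, it is above $S$. □

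**Proof of Theorem 1:** By Lemma 4 and transitivity, the output is $enc(R)$ for a template $R$ above $I_1,\dots,I_n$. By Lemma 2, $\sigma\preceq R$. Hence $R=\sigma$. □

### A.3 Characteristic Samples

**Proof of Corollary 1:** We first show, by the same induction as in Lemma 4, that $R\preceq Z$ for every $Z$ above $T$ and $S$. Every $I\in\chi(S)$ is below $Z$. Suppose that $W\preceq Z$ before a round with conflict $(v,u)$. By Lemma 1, $v$ and $u$ have the same image in $Z$, and it is open because their values differ. The pieces, if any, are below its body, and by induction so is $Q$. Thus $W\preceq Z$ after the round.

Now let the pages lie in $L(enc'(Z))$, for any prefix mark-up encoding $enc'$ and template $Z$. By Definitions 2 and 4, this language consists of the $enc'$-encodings of the instances below $Z$. By Lemma 4 and the previous paragraph, *match* returns $enc'(R)$ with $R\preceq Z$. By Theorem 1, this same output is $enc(\sigma)$. Hence $L(enc(\sigma))=L(enc'(R))\subseteq L(enc'(Z))$. □

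### A.4 Complexity

**Proof of Theorem 2:** Let $|T|$ be the number of nodes of $T$. Say that a call of *match* is *busy* if it applies an operator. By the proof of Lemma 4, only busy calls make recursive calls. Suppose that a call on $T$ and $S$ returns $R$ and involves $b$ busy calls in all, itself included. We show by induction on the height of the type that

$$b+|R|\le |T|+|S|.\tag{1}$$

The first sample is the base instance $I_0$, which has $|S|$ nodes. Let $\Phi$ be $|W|$ plus the number of nodes of $I_0$ not aligned with $W$. Initially $\Phi\le|T|+|S|-1$, since the root is aligned.

By (∗), a round removes the nodes of the pieces from this count and adds $|Q|$. By Lemma 1, aligned nodes stay aligned. Summing (1) over the merges of the round shows that $\Phi$ falls by at least the number of busy calls made in it. Once $I_0\preceq W$, we have $\Phi=|W|$.

After that, a variant can have a conflict only at its one changed node. The corresponding node of $W$ holds a constant or has a single child, and opening it leaves $|W|$ unchanged. The only possible merge is of that child with a duplicated subtree of $I_0$, which is already below it, so this call is not busy. Adding one for the outer call gives (1).

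Now let $N$ be the total input length. By (1), there are $O(N)$ busy calls, so the recursion has depth $O(N)$. By the bound on $\Phi$, all templates that arise have $O(N)$ nodes. Their encodings have length $O(N^2)$, since every delimiter used occurs in the input.

The further items allowed in Lemma 4 are also polynomially many. Those of a first argument come from the caller's wrapper, so every wrapper has length $O(N^3)$. A second argument is either part of a wrapper, and then *charSample* at most doubles its length, or part of a sample, which *charSample* leaves unchanged.

Thus each call handles polynomially many strings of polynomial length. There are $O(N)$ rounds per string and $O(N)$ recursive calls per round, and parsing and searching take polynomial time. As only $O(N)$ calls recurse, the total time is polynomial.

Finally, in the computation of Theorem 1, inequality (1) bounds every successive template by $|I_1|+\dots+|I_n|$ nodes. So each of its $n-1$ calls takes time polynomial in the total length of the pages. □
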